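# Sound Symbolic Abstractions With Missing Transitions: A Random Grid Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction can be learned by sampling each cell of a grid and keeping only the observed transitions. Since some transitions are usually missed, the result is regarded as only probably approximately correct (PAC). We ask when it is nevertheless sound in the classical sense, for all initial states, inputs and times. We consider deterministic $L$-Lipschitz systems on $\mathbb R^n$, with $L>1$ and a fixed finite input set. If $O(\sqrt{\log n_x})$ randomly shifted grids of $n_x$ cells are used in rotation, then $\exp(n\sqrt{2\log L\log n_x})$ samples per cell and input, up to a power of $\log n_x$, give soundness with high probability. The same number is necessary in the worst case for all non-adaptive choices of shifts and samples. For linear systems with no root of unity as an eigenvalue, one sufficiently fine random grid and $n_x^\alpha$ samples suffice for any $\alpha>0$, and $O(\log n_x)$ suffice if the eigenvalues are also algebraic. For almost every unstable scalar system $x^+=\lambda x$, the required number is $\exp(\Theta(\sqrt{\log n_x}))$.

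## I. Introduction

Symbolic control replaces a dynamical system by a finite one, for which controllers can be synthesized from logic specifications. An approximate alternating simulation relation then carries these controllers back to the original system [2]. In the standard construction, the states of the finite system are the cells of a grid, and each cell has a transition to every cell met by its image.

For a black-box system these images cannot be computed. Devonport, Saoud and Arcak [1] proposed to draw $M$ points from each of the $n_x$ cells and to record where they land. With $M$ of order $n_x/\mu$, the unrecorded transitions of each cell and input have mass at most $\mu$, with high confidence. This guarantee concerns one step from a random point. As observed in [3], it cannot be chained along a true trajectory, which need not follow the sampling distribution.

In this paper, we ask how large $M$ must be for the sampled abstraction to satisfy an *ordinary* approximate alternating simulation relation. One might expect that every transition has to be found, but this is not so. A trajectory that takes a missing transition lands just outside a recorded successor. A controller can pretend that it landed inside, and the discrepancy disappears as soon as the trajectory falls well inside a cell. Soundness can therefore be lost only through trajectories that stay close to the walls of the grid for many consecutive steps. Random shifts of the grid rule these out.

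Our contribution has two parts. Both concern deterministic systems with finitely many inputs, and all rates refer to grid refinement with the other parameters fixed. First, for $L$-Lipschitz systems on $\mathbb R^n$ with $L>1$, we determine the worst-case number of non-adaptive samples per cell and input, up to a power of $\log n_x$:

$$
M=\exp\Big(n\sqrt{2\log L\,\log n_x}+O(\log\log n_x)\Big).\tag{1}
$$

The upper bound uses about $\sqrt{2\log n_x/\log L}$ shifted grids in rotation, and we show that this order is needed to attain (1). Second, we analyze the algorithm of [1] on a single random grid for linear systems with no root of unity as an eigenvalue. Here the answer depends on the arithmetic of the eigenvalues. For $x^+=\lambda x$, it is $O(\log n_x)$ when $\lambda>1$ is algebraic, and $\exp(\Theta(\sqrt{\log n_x}))$ for almost every $\lambda>1$.

Among related results, [3] samples whole trajectories and obtains finite-horizon PAC bounds, which extend to longer horizons under further assumptions. The recent guide [4] obtains soundness of a sampled abstraction when all transitions have been observed, and uses a PAC bound otherwise. Worst-case guarantees are available if the sampled successors are inflated by a Lipschitz or growth bound [5]–[7]. Inflation needs fewer samples when such a bound is known, but it can add transitions that the system does not have. Other constructions rely on incremental stability [8] or monotonicity [9], and [10] bounds the Hausdorff error of sampled reachable sets at a fixed time. To our knowledge, no previous result gives worst-case, infinite-horizon soundness for general Lipschitz systems from an incomplete set of observed transitions with none added.

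Three ingredients of our proofs have classical antecedents. These are random grid shifts in approximation algorithms [11], partitions whose boundaries are rarely visited by orbits [12], and the pigeonhole construction of integer recurrences due to Thue and Pisot [13].

Section II describes the abstraction and the tools we use. Section III gives the refinement procedure and proves the sample bounds. Section IV works out an example.

**Notations:** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and measure all distances in this norm. The $i$-th coordinate of $x$ is $[x]_i$, and $e_1$ is the first unit vector. For a polynomial $P$, $|P|$ is the sum of the absolute values of its coefficients. Logarithms are natural.

## II. Sampled abstractions for dynamical systems

### A. Preliminaries

The concrete system $S$ is $x_{t+1}=\Delta(x_t,u_t)$, where $x_t\in\mathbb R^n$ and $u_t$ belongs to a set $U$ of $n_u$ inputs. An abstraction $S_d$ has a finite set $X_d$ of cells, successor sets $\Delta_d(q,u)\subseteq X_d$, and an output map $H_d$ sending each cell to its centre. An input $u$ is *enabled* at $q$ if $\Delta_d(q,u)\neq\emptyset$.

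**Definition 1.** The abstraction $S_d$ is *$\varepsilon$-sound* if there is a relation $\mathcal R\subseteq\mathbb R^n\times X_d$ such that:

- (i) $(x,q)\in\mathcal R$ whenever $x\in q$;
- (ii) $\|x-H_d(q)\|\le\varepsilon$ for all $(x,q)\in\mathcal R$;
- (iii) for all $(x,q)\in\mathcal R$ and all $u$ enabled at $q$, there are $v\in U$ and $q'\in\Delta_d(q,u)$ with $(\Delta(x,v),q')\in\mathcal R$.

Conditions (ii) and (iii) are those of an $\varepsilon$-approximate alternating simulation relation. Condition (i) ensures that a controller which wins from a cell can be used from every point of that cell. As in [2], and unlike in [1], a point may be related to several cells.

### B. Symbolic abstraction

*1) Discretization.* The region of interest is $D=[0,1]^n$, and the mesh is $\eta=1/m$ for a positive integer $m$. Given shifts $s_0,\dots,s_{K-1}\in[0,1)^n$, grid $j$ consists of the cells

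$$
\eta\,\big(s_j+z+(0,1]^n\big),\qquad z\in\mathbb Z^n .
$$

Grid indices are taken modulo $K$. The *walls* of a grid are the hyperplanes bounding its cells. Each grid has $n_x=(m+1)^n$ cells that meet $D$. These cells, labelled by their grid, form $X_d$, so the abstraction has $Kn_x$ states.

*2) Transition relation.* Transitions lead from grid $j$ to grid $j+1$.

> **Algorithm 1: Sampled abstraction with parameters $\eta,K,M$**
>
> 1. Draw $s_0,\dots,s_{K-1}$ independently and uniformly.
> 2. For each $q\in X_d$ and $u\in U$, draw $M$ independent uniform points $x^{(1)},\dots,x^{(M)}$ of $q$.
> 3. Let $\Delta_d(q,u)$ consist of the cells of the next grid that contain some $\Delta(x^{(i)},u)$. If one of these cells misses $D$, disable $u$ at $q$ instead.

For $K=1$, this is the algorithm of [1] with uniform sampling on a randomly placed grid, with $M$ left free and an explicit convention at the boundary of $D$.

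Using all points of $q$ in step 3 gives the *exact abstraction* on the same grids. Every input enabled there is enabled in $S_d$, with a subset of the successors. Hence every controller for the exact abstraction also works for $S_d$.

### C. Extension and arithmetic tools

We use three known results.

- **McShane [14].** A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space. Applied to each coordinate, this extends maps into $(\mathbb R^n,\|\cdot\|)$.
- **Van der Waerden [15].** For all $n$ and $d$ there is $k$ such that every colouring of $\{1,\dots,k\}$ with $n$ colours contains a monochromatic arithmetic progression of $d$ terms. For $n=1$ one can take $k=d$.
- **Nesterenko [16].** For almost every real $\lambda$ there is $C_0$ such that every nonzero integer polynomial $P$ satisfies

$$
|P(\lambda)|\ge\exp\big(-C_0(1+\deg P+\log|P|)^2\big).\tag{2}
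$$

We also need the following form of Dirichlet's principle.

**Proposition 1.** *Let $A$ be a real $n\times n$ matrix that does not have $1$ as an eigenvalue. There is $C$ such that, for all integers $d,G\ge1$, some integer polynomial $P$ of degree less than $d$ satisfies*

$$
P(1)\ne0,\qquad |P|\le C^dG,\qquad \|P(A)\|\le C^dG^{1-d/n}.
$$

*Proof.* Evaluate at $A$ the $(G+1)^d$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,G\}$. By the Cayley–Hamilton theorem, the values lie in a fixed space of dimension at most $n$. In a fixed basis, they lie in a cube of side $C_1^dG$. Divide each side into $\lfloor G^{d/n}\rfloor$ equal parts. There are at most $G^d$ subcubes, so two polynomials have values in the same one. Their difference $P_0\ne0$ has coefficients bounded by $G$ and satisfies $\|P_0(A)\|\le C_2^dG^{1-d/n}$.

Write $P_0(\tau)=(1-\tau)^aP(\tau)$, where $a<d$ and $P$ is an integer polynomial with $P(1)\neq0$. The first $d$ coefficients of the series $(1-\tau)^{-a}$ are at most $4^d$, so $|P|\le d^24^dG$. The last bound follows from $P(A)=(I-A)^{-a}P_0(A)$. ∎

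## III. Main results

### A. Problem formulation and standing assumptions

We assume that each map $\Delta(\cdot,u)$ is $L$-Lipschitz on $\mathbb R^n$, with $L\ge1$, and that the controller measures the state. The system is fixed before the shifts and samples are drawn. Given $\delta\in(0,1)$, we seek the number $M$ that makes $S_d$ $\eta$-sound with probability at least $1-\delta$. This probability refers only to the construction of $S_d$. When the construction succeeds, no initial state or trajectory is exceptional.

### B. Recovery from a missing transition

Fix an integer $r\ge1$. The samples are *$r$-dense* if, for every $q$ and $u$, each point of $q$ is within $\eta/r$ of a sample drawn for $(q,u)$. By splitting each cell into $r^n$ equal cubes, we see that this fails with probability at most $Kn_xn_ur^ne^{-M/r^n}$. That probability is at most $\delta/2$ when

$$
M\ge r^n\log\frac{2Kn_xn_ur^n}{\delta}.\tag{3}
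$$

Put $b_0=0$ and $b_t=(L+\dots+L^t)/r$, so that $b_{t+1}=L(b_t+1/r)$ and $b_t\le tL^t/r$.

**Definition 2.** A *grazing run of length $k$* is a trajectory $x_0,\dots,x_k$ of $S$, under any inputs, with $x_0\in[-\eta,1+\eta]^n$ and the following property: for some $j$, the point $x_t$ is within $b_t\eta$ of a wall of grid $j+t$ for every $t=1,\dots,k$.

**Proposition 2.** *If the samples are $r$-dense and there is no grazing run of length $k$, then $S_d$ is $\eta$-sound.*

*Proof.* Given a pair $(x,q)$ and an input $u$ enabled at $q$, set $x'=\Delta(x,u)$. Let $q'$ be the cell of $\Delta_d(q,u)$ containing $x'$ if there is one, and a cell of $\Delta_d(q,u)$ nearest to $x'$ otherwise. Some sample for $(q,u)$ is within $\operatorname{dist}(x,q)+\eta/r$ of $x$, and its image lies in a cell of $\Delta_d(q,u)$. Therefore

$$
\operatorname{dist}(x',q')\le L\big(\operatorname{dist}(x,q)+\eta/r\big).\tag{4}
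$$

Call a pair *matched* if $x\in q$. Let $\mathcal R$ consist of the matched pairs and all pairs obtained from them by repeating this update. Conditions (i) and (iii) hold by construction, and (ii) holds for matched pairs.

Consider an unmatched pair $(x_t,q_t)$, reached $t$ steps after the last matched pair $(x_0,q_0)$. By (4), $\operatorname{dist}(x_i,q_i)\le b_i\eta$ for $1\le i\le t$. Since $x_i\notin q_i$, the point $x_i$ is within $b_i\eta$ of a wall of the grid of $q_i$. As there is no grazing run of length $k$, we have $t<k$.

Every point is within $\eta/2$ of a wall of every grid. If $b_t\ge1/2$, any continuation of the trajectory to time $k$ would thus be a grazing run. Hence $b_t<1/2$, and $\|x_t-H_d(q_t)\|\le b_t\eta+\eta/2\le\eta$. ∎

The proof also gives the refinement procedure. The concrete controller stores a cell, applies the input chosen by the abstract controller, and updates the cell by the rule above, which does not involve $L$. The stored cells form a closed-loop run of $S_d$ whose outputs stay within $\eta$ of the true trajectory. Any specification enforced on $S_d$, over a finite or infinite horizon, is thus enforced on $S$ up to $\eta$.

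### C. Sample size for Lipschitz systems

**Theorem 1.** *Let $S$ be $L$-Lipschitz, let $n<k\le K$, and let the integer $r$ satisfy*

$$
r^{\,k-n}\ge\frac{2Kn_x}{\delta}\,(4nkn_u)^k\,L^{k(k+1)/2}.\tag{5}
$$

*If $M$ satisfies (3), then Algorithm 1 returns an $\eta$-sound abstraction with probability at least $1-\delta$. In particular, for fixed $n,n_u,\delta$ and $L>1$, the choice $K=\lceil\sqrt{2\log n_x/\log L}\,\rceil$ achieves (1) as $\eta\to0$.*

*Proof.* Divide $[-\eta,1+\eta]^n$ into $n_xr^n$ equal cubes. Their side is at most $2\eta/r$. Given a grazing run $x_0,\dots,x_k$, let $y_0$ be the centre of a cube containing $x_0$, and let $y_t$ be its trajectory under the same inputs. Then $\|x_t-y_t\|\le L^t\eta/r\le b_t\eta$ for $t\ge1$. Thus $y_t$ is within $2b_t\eta$ of a wall of grid $j+t$.

Now fix $y_0$, $j$ and the input sequence. The points $y_t$ do not depend on the shifts, so the event at time $t$ has probability at most $4nb_t$. Since $k\le K$, the $k$ events involve distinct shifts and are independent. A grazing run of length $k$ therefore exists with probability at most

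$$
Kn_xr^nn_u^k\prod_{t=1}^k\frac{4nkL^t}{r}\le\frac\delta2 .
$$

Together with (3) and Proposition 2, this proves the first claim.

For the second, take $k=K$ as stated and the least $r$ allowed by (5). Then

$$
\log r=\frac{\log n_x+\frac12k^2\log L+O(k\log k)}{k-n}=\sqrt{2\log L\log n_x}+O(\log\log n_x),
$$

and (3) gives (1). ∎

Other choices of $k=K$ in Theorem 1 have the following consequences.

- If $L=1$, then $K=\lceil\log n_x\rceil$ gives $M=O(\log^{n+1}n_x)$.
- If $L$ is unknown, then $K=\lceil\sqrt{\log n_x}\,\rceil$ and $M=\lceil\exp((\log n_x)^{2/3})\rceil$ work for each Lipschitz system once $\eta$ is small enough.
- With $K=2n+1$, it suffices to take $M=O(n_x^{n/(n+1)}\log n_x)$. On fine grids, this is already below the sample size of the PAC bound in [1].

We next show that (1) is optimal, including the constant in the exponent. A *non-adaptive design* is any joint law for the $K$ shifts and the $M$ sample points of each pair $(q,u)$ that does not depend on $\Delta$. It replaces steps 1 and 2 of Algorithm 1. Define

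$$
\Lambda_K=\min_{1\le i\le K}\Big(\frac{\log n_x}{i}+\frac{i\log L}{2}\Big)\ \ge\ \sqrt{2\log L\log n_x}.
$$

**Theorem 2.** *Fix $n$ and $L>1$. There is $C$ such that the following holds for all sufficiently small $\eta$. For every $K$, every $n_u$ and every non-adaptive design with*

$$
1\le M\le(\log n_x)^{-C}e^{n\Lambda_K},\tag{6}
$$

*there is an $L$-Lipschitz system for which, with probability at least $1-1/n_x$, the abstraction is not $\varepsilon$-sound for any $\varepsilon$.*

*Proof.* We measure lengths in units of $\eta$, so cells are unit cubes and $D=[0,m]^n$. This does not change Lipschitz constants. The system will ignore its input, $\Delta(x,u)=f(x)$, and we consider the samples of one fixed input.

The map $f$ is random and contains almost $n_x$ independent chains. Each chain starts with a small bump and amplifies its height by a factor $L$ per step. We show that the abstraction completely overlooks the effect of one of these bumps.

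*Step 1: Construction.* Set

$$
h=\tfrac18(2M)^{-1/n},\qquad R=1+\frac L{L-1},\qquad E=LR+1,\qquad\kappa=\frac{2(L+1)}{L-1}.
$$

Let $k$ be the least integer with $hL^k\ge R$. Since $\Lambda_K\le\log n_x+\frac12\log L$, we have $1\le k=O(\log n_x)$.

For an integer $Z$, put $\sigma=\kappa E$, $w=\sigma Z+E$ and $W=\lceil\kappa w\rceil$. Take the largest $Z$ with $(k+2)W\le m/2$. Then $Z$ is at least a constant times $m/k$, so for small $\eta$

$$
Z^n\ge n_x(\log n_x)^{-n-1}.\tag{7}
$$

Let $c_0$ be the centre of $D$ and $c_t=c_0+tWe_1$. For $z\in\{1,\dots,Z\}^n$, define

$$
a_t^z=c_t+\sigma z+\theta_t^z\quad(0\le t\le k),\qquad a_{k+1}^z=c_{k+1}.
$$

The vectors $\theta_0^z,\dots,\theta_K^z$ are uniform on $[0,1)^n$, and are independent of each other, across $z$, and of the design. For $t\ge1$ we set $\theta_{t+K}^z=\theta_t^z$.

For $0\le t\le k$, let $V_t^z\subseteq D$ be the closed ball of radius $R$ about $a_t^z$. Define

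$$
f(x)=\begin{cases}
a_1^z+\max\{h-\|x-a_0^z\|,\,-h\}\,e_1, & x\in V_0^z,\\[2pt]
a_{t+1}^z+\max\{L[x-a_t^z]_1,\,-1\}\,e_1, & x\in V_t^z,\ 1\le t\le k,\\[2pt]
c_{k+1}+L\max\{[x-c_{k+1}]_1-1,\,0\}\,e_1, & [x-c_{k+1}]_1\ge-2 .
\end{cases}
$$

*Step 2: The Lipschitz constant.* Each formula is $L$-Lipschitz on its own piece. To compare different pieces, note that $\alpha+2\beta\le L(\alpha-2\beta)$ whenever $\alpha\ge\kappa\beta$. Let $x\in V_t^z$.

- If $y\in V_t^{z'}$ with $z'\neq z$, put $\alpha=\sigma\|z-z'\|\ge\kappa E$. Then $\|x-y\|\ge\alpha-2E$ and $\|f(x)-f(y)\|\le\alpha+2E$.
- If $y\in V_{t'}^{z'}$ with $t'\ne t$, put $\alpha=|t-t'|W\ge\kappa w$. Then $\|x-y\|\ge\alpha-2w$ and $\|f(x)-f(y)\|\le\alpha+2w$.
- If $v=[y-c_{k+1}]_1\ge-2$, then $W\ge2w+2$ gives $\|x-y\|\ge(k-t)W+w+(v+2)$. Also, $\|f(x)-f(y)\|\le(k-t)W+w+L(v+2)$.

Hence the pieces are disjoint and $f$ is $L$-Lipschitz on their union. We extend it to $\mathbb R^n$ by McShane's theorem.

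*Step 3: A hidden chain destroys soundness.* Fix $z$ and omit it from the notation. The trajectory from $x_0=a_0$ is $x_t=a_t+hL^{t-1}e_1$ for $1\le t\le k+1$. Afterwards, $v=[x-c_{k+1}]_1$ evolves by $v\mapsto L(v-1)$, starting from $hL^k>L/(L-1)$. This trajectory is therefore unbounded.

Let $q_0$ be the cell of grid $0$ containing $a_0$. For $1\le t\le k$, let $q_t$ be the cell of grid $t$ containing $a_t-e_1$. Write its upper endpoint in the first coordinate as $[a_t]_1-g_t$, where $g_t\in(0,1]$. Since $R>2$, we have $q_t\subseteq V_t$. Moreover, $q_t$ contains $a_t-\xi e_1$ for all $\xi\in[g_t,1]$. Call the chain *hidden* if:

- (a) no sample of $q_0$ is within $2h$ of $a_0$;
- (b) $g_1\le h$, and $g_{t+1}\le Lg_t$ for $1\le t<k$.

In a hidden chain, every sample of $q_0$ is mapped to $a_1-he_1\in q_1$. For $1\le t\le k$, every point of $q_t$ is mapped to $a_{t+1}-\xi e_1$ for some $\xi\in[\min\{Lg_t,1\},1]$. Thus $q_{t+1}$ is the only successor of $q_t$ for $t<k$, and $q_k$ is mapped into the segment from $c_{k+1}-e_1$ to $c_{k+1}$. Every cell meeting that segment meets $D$ and is mapped to the point $c_{k+1}$.

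The input therefore stays enabled along all abstract runs from $q_0$. A relation as in Definition 1 would contain $(a_0,q_0)$, and by (iii) it would relate every $x_t$ to a cell of $X_d$. This contradicts (ii).

*Step 4: Some chain is hidden.* Condition on the shifts and samples. The chains are then independent, and within each chain (a) and (b) are independent. The point $a_0$ is uniform in a unit cube meeting at most $2^n$ cells. Hence (a) fails with probability at most $2^nM(4h)^n=1/2$.

Put $j=\min\{k,K\}$. The numbers $g_1,\dots,g_j$ are independent and uniform. Since $W$ is an integer, $g_{t+K}=g_t$ whenever $t+K\le k$. Let

$$
\beta=L^{-1/k},\qquad\gamma_t=\min\{1,h(\beta L)^{t-1}\}.
$$

We claim that (b) holds if $g_t\in[\beta\gamma_t,\gamma_t]$ for all $t\le j$. Indeed, $g_1\le h$, and $g_{t+1}\le\gamma_{t+1}\le\beta L\gamma_t\le Lg_t$ for $t<j$. If $K<k$, then also $g_{K+1}=g_1\le\gamma_K\le\beta L\gamma_K\le Lg_K$, and periodicity gives the remaining inequalities.

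Let $i$ be the number of indices $t\in\{1,\dots,j\}$ with $hL^{t-1}<1$. Then $1\le i\le K$, and $hL^{k-1}<R$ gives $j-i\le1+\log R/\log L$. Since $\gamma_t\ge L^{-1}\min\{1,hL^{t-1}\}$, each chain is hidden with probability at least

$$
p=\frac12\Big(\frac{1-\beta}{L}\Big)^jh^iL^{i(i-1)/2}.
$$

We have $1-\beta\ge(1-1/L)/k$. By (6), $h\ge\frac1{16}e^{-\Lambda_K}(\log n_x)^{C/n}$. By the definition of $\Lambda_K$, $e^{-i\Lambda_K}L^{i^2/2}\ge1/n_x$. Consequently,

$$
p\ge n_x^{-1}(\log n_x)^{(C/n-C_1)i},
$$

where $C_1$ depends only on $n$ and $L$.

Choose $C=n(C_1+n+2)$. By (7), $pZ^n\ge\log n_x$, so some chain is hidden with probability at least $1-1/n_x$. By Fubini's theorem, there is a fixed choice of the $\theta_t^z$ for which this bound holds over the design alone. ∎

Theorems 1 and 2 together establish (1). Theorem 2 also explains the rotation of grids. Since $\Lambda_K\ge(\log n_x)/K$, a bounded number of grids requires a power of $n_x$ samples in the worst case. Attaining (1) requires $K$ at least of order $\sqrt{\log n_x}$.

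### D. Linear systems on a single grid

For linear systems, an integer relation between successive states can take the place of independent shifts.

**Theorem 3.** *Let $\Delta(x,u)=Ax+Bu$, where no eigenvalue of $A$ is a root of unity. Let $K=1$ and fix $\delta\in(0,1)$. For all sufficiently small $\eta$, Algorithm 1 returns an $\eta$-sound abstraction with probability at least $1-\delta$ in each of the following cases:*

- *(i) all eigenvalues of $A$ are algebraic, and $M\ge C\log n_x$;*
- *(ii) $M\ge n_x^\alpha$, for any fixed $\alpha>0$;*
- *(iii) $n=1$ and $M\ge\exp(C\sqrt{\log n_x})$.*

*The constant $C$ depends only on $A$, $n_u$ and $\delta$.*

*Proof.* Put $L=\max\{1,\|A\|\}$. Given $d\ge2$, take $k$ from van der Waerden's theorem. Suppose that for each integer $1\le a\le(k-1)/(d-1)$ we have an integer polynomial $P_a$ of degree less than $d$ with

$$
P_a(1)\ne0,\qquad|P_a|\le\Gamma,\qquad\|P_a(A^a)\|\le\nu .
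$$

We first bound the probability of a grazing run of length $k$. Given such a run, colour each time $t\in\{1,\dots,k\}$ by a coordinate $i$ for which $[x_t/\eta-s_0]_i$ is within $b_t$ of an integer. Some progression $t,t+a,\dots,t+(d-1)a$ has a single colour $i$. If $p_l$ are the coefficients of $P_a$, then

$$
\sum_{l=0}^{d-1}p_l\,x_{t+la}=A^tP_a(A^a)x_0+v,
$$

where $v$ depends only on $t$, $a$ and the inputs.

Take coordinate $i$, divide by $\eta$, and use $\|x_0\|\le2$. Modulo $1$, the number $P_a(1)[s_0]_i$ is then within $\Gamma b_k+2L^k\nu/\eta$ of $[v]_i/\eta$. For fixed $a$ and $i$, this number is uniform modulo $1$, because $P_a(1)$ is a nonzero integer. A union bound over $i$, $t$, $a$ and the inputs shows that a grazing run exists with probability at most

$$
2nk^2(n_uL)^k\Big(\frac{k\Gamma}{r}+\frac{2\nu}{\eta}\Big).\tag{8}
$$

By (3) and Proposition 2, it remains to make (8) at most $\delta/2$.

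*(i)* Let $P_a$ be the product of the integer minimal polynomials of $\lambda^a$, where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. Its degree is at most $n$ times the degree of the number field generated by the eigenvalues. Hence $d$ can be fixed independently of $a$. The characteristic polynomial of $A^a$ divides $P_a$, so $P_a(A^a)=0$. Since $\lambda^a\ne1$, we also have $P_a(1)\ne0$. Thus $\nu=0$, while $k$ and $\Gamma$ do not depend on $\eta$. A constant $r$ suffices.

*(ii)* Fix $d>n$ with $4n/(d-n)<\alpha$. Apply Proposition 1 to each of the finitely many matrices $A^a$, with $G=\lceil\eta^{-2n/(d-n)}\rceil$. This gives $\Gamma=O(G)$ and $\nu=O(\eta^2)$. For $r=G^2$, the bound (8) tends to zero, and (3) requires only $O(n_x^{4n/(d-n)}\log n_x)$ samples.

*(iii)* Take $k=d=1+\lceil\sqrt{\log n_x}\,\rceil$, so that only $a=1$ occurs. Proposition 1 with $G=\lceil\eta^{-2/(d-1)}\rceil=e^{O(d)}$ gives $\Gamma=e^{O(d)}$ and $\nu=e^{O(d)}\eta^2$. Then (8) is at most $e^{O(d)}(1/r+\eta)$. This tends to zero for $r=\lceil e^{C'd}\rceil$ with $C'$ large enough. ∎

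The systems of Theorem 2 depend on the mesh, so their rate might seem artificial. Our last result shows that the same order of $\log M$ is needed for a fixed, typical linear system.

**Theorem 4.** *For almost every $\lambda>1$ there is $c>0$ with the following property. Apply Algorithm 1, with any $K$, to the scalar system $x^+=\lambda x$ with a single input value. If $M\le\exp(c\sqrt{\log n_x})$, then the probability that $S_d$ is $\sqrt\eta$-sound tends to zero as $\eta\to0$.*

*Proof.* Let $\lambda$ satisfy (2). Condition on the shifts, and again measure lengths in units of $\eta$. Put

$$
\ell=2c\sqrt{\log n_x},\qquad\rho=e^{-\ell},\qquad\gamma_t=\rho\lambda^{t/2},\qquad Z=\lfloor m^{1/4}\rfloor .
$$

Let $k=O(\ell)$ be the least integer with $\gamma_k\ge\lambda/(\lambda-1)$. Implied constants depend only on $\lambda$.

*Step 1: A trajectory that follows the walls.* We claim that there is an integer $z\in(Z,2Z]$ for which $x_t=\lambda^t(s_0+z)$ satisfies

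$$
g_t:=x_t-w_t\in[\gamma_t,\gamma_{t+1}],\qquad t=1,\dots,k,\tag{9}
$$

for suitable walls $w_t$ of grid $t$.

These intervals have length at least $2\xi$, where $\xi=(\sqrt\lambda-1)\rho/2$. It therefore suffices to show that, for any reals $\beta_1,\dots,\beta_k$, some $z$ puts every $z\lambda^t-\beta_t$ within $\xi$ of an integer. As in the Fourier proof of Kronecker's theorem, consider

$$
F(y)=\prod_{t=1}^k\cos^{2N}(\pi[y]_t),\qquad N=\lceil\xi^{-3}\rceil .
$$

Its Fourier coefficients are nonnegative, sum to $1$, and are supported on $\{-N,\dots,N\}^k$. The constant coefficient is the largest, so it is at least $(2N+1)^{-k}=e^{-O(\ell^2)}$.

For a nonzero frequency $(p_1,\dots,p_k)$, the distance from $\sum_tp_t\lambda^t$ to the nearest integer equals $|P(\lambda)|$. Here $P$ is a nonzero integer polynomial with $\deg P\le k$ and $\log|P|=O(\ell)$. By (2), this distance is at least $e^{-O(\ell^2)}$. Summing a geometric series for each frequency gives

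$$
\frac1Z\sum_{z=Z+1}^{2Z}F\big((z\lambda^t-\beta_t)_{t\le k}\big)\ge e^{-C_1\ell^2}-\frac{e^{C_1\ell^2}}{Z},
$$

where $C_1$ depends only on $\lambda$. Choose $c$ with $8C_1c^2<1/4$. For small $\eta$, the right side is then at least $\frac12e^{-C_1\ell^2}$.

On the other hand, if a coordinate of $y$ is farther than $\xi$ from the integers, then $F(y)\le e^{-N\pi^2\xi^2}\le e^{-1/\xi}$. For large $\ell$ this is smaller than the average above, which proves the claim.

*Step 2: The abstraction falls behind.* Let $q_0=(x_0-1,x_0]$, a cell determined by the shifts alone. The points of $q_0$ mapped above $w_1$ form an interval of length $g_1/\lambda\le\rho$. With probability at least $1-M\rho\ge1-e^{-\ell/2}$, this interval contains no sample. Assume that this happens.

For $1\le t<k$, (9) gives $g_{t+1}\le\gamma_{t+2}=\lambda\gamma_t\le\lambda g_t$, that is, $w_{t+1}\ge\lambda w_t$. For $t\ge k$, let $w_{t+1}$ be the least wall of grid $t+1$ that is at least $\lambda w_t$, and keep the notation $g_t=x_t-w_t$. By induction, all cells reachable from $q_0$ in $t\ge1$ steps lie in $(-\infty,w_t]$.

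For $t\ge k$ we have $g_{t+1}\ge\lambda g_t-1$. Since $g_k\ge1+1/(\lambda-1)$, it follows that $g_t\ge\lambda^{t-k}$.

Let $T$ be the last time with $x_T\le m$. For small $\eta$, the cell $q_0$ lies above $1/(\lambda-1)$. So do all reachable cells, because this number is the fixed point of $y\mapsto\lambda y-1$. Up to time $T$, all reachable cells thus lie in $D$, so the input is enabled before time $T$.

Finally, $\lambda^T\ge m/(\lambda(2Z+1))$ and $\lambda^k=m^{o(1)}$. Hence $T\ge k$ and $g_T\ge m^{3/4-o(1)}>\sqrt m$. In the original units, every cell reachable at time $T$ is farther than $\sqrt\eta$ from $x_T$. No relation containing $(x_0,q_0)$ can therefore satisfy (ii) and (iii) with $\varepsilon=\sqrt\eta$. ∎

By Theorems 3 and 4, the sample size needed for $x^+=\lambda x$ is $O(\log n_x)$ on a dense set of slopes $\lambda>1$, and $\exp(\Theta(\sqrt{\log n_x}))$ on a set of full measure.

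## IV. Numerical example

We evaluate the bounds for

$$
x^+=\sqrt2\,x+u,\qquad U=\{0,\,1-\sqrt2\},
$$

on a single grid. Every trajectory satisfies $x_3-2x_1=\sqrt2u_1+u_2$, and the right side takes four values. A grazing run of length $3$ therefore places $s_0$, modulo $1$, within $b_3+2b_1=(2+5\sqrt2)/r$ of one of four fixed numbers. This has probability less than $73/r$.

Take $r=10^4$ and $M=\lceil10^4\log(10^7n_x)\rceil$. The samples fail to be $r$-dense with probability at most $0.002$. By Proposition 2, the abstraction is $\eta$-sound with probability greater than $0.99$. The table compares this sample size with the one prescribed in [1].

| $n_x$ | One-step PAC bound of [1], $\mu=0.1$ | Soundness for all states and times |
|---|---|---|
| $10^6$ | $6.9\times10^6$ | $3.0\times10^5$ |
| $10^8$ | $6.9\times10^8$ | $3.5\times10^5$ |

On fine grids, these sound abstractions do miss transitions. Since $\sqrt2$ has a bounded continued fraction, the fractional parts of $\sqrt2(s_0+z)$, for $2\le z\le m/2$, leave no gap longer than $C/m$. Under input $0$, the image of some cell therefore crosses a wall by a positive length of at most $C\eta/m$. The corresponding transition is missed with probability at least $1-CM/m$. Recovering the exact abstraction thus takes $\Omega(n_x)$ samples per cell and input, whereas soundness takes $O(\log n_x)$.

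## V. Conclusion

We have shown that an abstraction containing only observed transitions can be sound well before it is exact. For deterministic Lipschitz systems with $L>1$, on shifted grids used in rotation, the worst-case non-adaptive sample size is given by (1). For linear systems with no root of unity as an eigenvalue, one grid is enough, and the sample size depends on the arithmetic of the spectrum.

Several questions remain open. Theorem 3 relies on van der Waerden numbers when $n>1$, so its constants are very large, and we do not know whether the rate in part (iii) holds in higher dimensions. Our lower bounds do not cover adaptive sampling, which could concentrate evaluations along suspected grazing runs. Systems with disturbances are also outside the present analysis.
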